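# Bayesian Decision Support with Distributed Experts: How Much Must the Panels Communicate?

Claude

*Autonomous unpublished manuscript*

## Abstract

An integrating decision support system computes an optimal expected utility from judgments held separately by panels of experts. Leonelli and Smith gave a message passing algorithm for this task, assuming a decomposable graph and a utility compatible with it. We show that their dynamic algorithm can fail, and replace it by randomized algorithms that need neither assumption and reach any additive accuracy $\varepsilon$. The setting is a finite sequence of observations and decisions, with finite spaces, perfect recall and a bounded utility known to all. For every fixed dependence structure we determine how many bits the panels must exchange in the worst case, when detailed observations may be at least $2\log_2(1/\varepsilon)$ bits long. Up to that length and powers of $\log(1/\varepsilon)$, the answer is $\varepsilon^{-\gamma}$, where $\gamma\in\{0,1,4/3,2\}$ can be read off the structure. In particular, if panels use one another's outputs only through variables with boundedly many values, two rounds and about $\varepsilon^{-4/3}$ bits suffice for any fixed horizon and number of panels. The exponent $4/3$ is optimal already for two panels and one binary decision. The constants depend on the structure and can be exponential in its size.

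**Keywords:** Bayesian decision theory; communication complexity; decision support systems; graphical models; multilevel Monte Carlo

## 1. Introduction

A center managing a nuclear accident relies on several panels of experts. Each panel models one part of the process, and nobody holds the composite model. The center acts, observes and acts again, and to justify its choices it needs the expected utility of the best policy. An *integrating decision support system* (IDSS) obtains this number through messages between the panels and a coordinator, the *supraBayesian* (SB). With unlimited messages the task is routine, since the panels can exchange the tables of backward induction. Those tables are indexed by whole histories, however, so the real question is how short the messages can be.

Leonelli and Smith (2015), henceforth LS, proposed an answer for distributed dynamic models (DDMs). We use the numbering of their preprint. They assume a decomposable graph and a *compatible* utility, which is additive over time and has interactions only within ancestral sets. Their Theorem 2 states that a backward pass, which splits the continuation value among the leaves of the graph, returns the optimal score. Later work enlarged the classes of utilities and models for which a given policy can be scored from local summaries (Smith et al. 2015, Leonelli and Smith 2017, Leonelli et al. 2020). Distributed planning with factored approximations of the value function was studied by Guestrin and Gordon (2002).

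The closest result on message length is due to Gopalan et al. (2025). Two parties hold one distribution each and estimate the mean of a known bounded function of two independent draws. Ignoring logarithms and the length of a draw, about $\varepsilon^{-1}$ bits are necessary and sufficient. That problem has no decisions. With decisions the score becomes a repeatedly nested expectation, which multilevel simulation estimates from close to $\varepsilon^{-2}$ samples (Beck et al. 2020, Syed and Wang 2023, Sun et al. 2026).

In Section 2 we show that the splitting used by LS need not exist after a maximization. We then state a replacement for their theorem, valid for every directed acyclic graph and every bounded utility under the assumptions listed there. It identifies the optimal power of $1/\varepsilon$ in the communication cost for each structure. The new parts are the upper and lower bounds with exponent $4/3$, the exponent $1$ in the presence of decisions, and the criterion that separates the cases. The exponent $2$ is the familiar simulation rate, and the exponent $1$ for two independent variables is that of Gopalan et al. Our algorithms are approximate, and the lower bounds show that short messages require this.

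The algorithms are in Section 3. They use the telescoping sums of multilevel Monte Carlo (Heinrich 1998, Giles 2008), truncated as in sparse grid and multi-index methods (Smolyak 1963, Haji-Ali et al. 2016; see Hironaka and Goda 2023 for nested expectations). The added ingredient is a rule that assigns each large term of the estimator to one panel able to evaluate it alone. Section 4 applies the classification to an emergency network, and the main proofs are in the appendices.

## 2. The Integrating System and Its Communication Cost

### 2.1. The integrating structure

#### 2.1.1. The probabilistic structure.

A problem unfolds in steps $s=1,\dots,N$. Step $s$ produces a value $z_s\in\mathcal Z_s$, and we write $z^s=(z_1,\dots,z_s)$. We distinguish variables with a few values, such as alert levels, from detailed ones, such as contamination maps.

**Definition 1.** A *skeleton* $\Sigma$ declares each step to be a *decision*, a *coarse* chance step or a *fine* chance step.

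- A decision or coarse step has a fixed finite space with at least two elements.
- A fine step has space $\{0,1\}^b$, where $b$ is not part of the skeleton.
- Each chance step $s$ is owned by one of the panels $G_1,\dots,G_n$. It has a parent set $Pa(s)\subseteq\{1,\dots,s-1\}$, which contains all earlier steps of the same panel.

Let $F$ be the number of fine steps, and let $W$ be the product of the sizes of the other spaces.

**Structural Assumption 1 (Local judgments).** *Given the past, a chance step $s$ has a distribution $f_s(\cdot\mid z_{Pa(s)})$. This kernel is arbitrary and is known only to the owner of the step.*

#### 2.1.2. The decisions and the utility.

**Structural Assumption 2 (Perfect recall).** *Each decision is taken knowing the values of all earlier steps.*

**Structural Assumption 3 (Common utility).** *The skeleton and a utility $u(z^N)\in[0,1]$ are known to everyone.*

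A finite DDM gives a skeleton when we list its variables and decisions period by period, in an order consistent with its graph, and omit those with a single value. LS leave some steps within a period unordered, whereas we fix an order. The examples we draw from their class have decisions only at the root, where the two conventions agree.

In LS the marginal utilities are private. To cover this, give each panel a last fine step that outputs its marginal scores, rounded to $O(\log(1/\varepsilon))$ bits. Then take $u$ to be the agreed multilinear rule that combines them.

#### 2.1.3. The optimal expected utility.

The optimal score is $V^*=V_0$, where $V_N=u$ and

$$
V_{s-1}(z^{s-1})=
\begin{cases}
\max_{z_s}V_s(z^s), & s\text{ a decision},\\[2pt]
\sum_{z_s}f_s(z_s\mid z_{Pa(s)})\,V_s(z^s), & s\text{ a chance step}.
\end{cases}\tag{1}
$$

Each operation in (1) needs the judgments of at most one panel, but the tables can have $2^{bF}W$ entries. Algorithm 3.1 of LS seeks to shorten them. After each period it writes the continuation value as a sum with one term for each leaf, depending only on that leaf and its ancestors. This splitting, their equation (8), is derived for fixed decisions and then used for optimized ones.

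**Example 1.** Take two periods and the graph $2\leftarrow1\to3$, with a constant root variable. Let $Y_1(2)$ and $Y_1(3)$ be independent fair bits, and let $Y_2(j)=Y_1(j)$ for $j=2,3$. The only decision is a bit $d$, chosen at the root in period 2. The utility is

$$\tfrac12\mathbf 1\{Y_2(2)=d\}+\tfrac12\mathbf 1\{Y_2(3)=d\}.$$

The assumptions of LS hold, and they allow $d$ to depend on the data $(y,y')$ of period 1. The optimized message at the end of period 2 is therefore $\frac12+\frac12\mathbf 1\{y=y'\}$. It is not of the form $g(y)+h(y')$, because its diagonal entries sum to $2$ and its off-diagonal entries sum to $1$.

The next step of their algorithm thus cannot be carried out, and their Theorem 2 does not hold as stated. Forbidding $d$ to use the data restores the splitting, but lowers the score from $3/4$ to $1/2$.

### 2.2. The cost of message passing

We measure communication as in Yao (1979). In a *protocol*, the panels and the SB broadcast bits to everyone, and the SB then announces an estimate. Local computation is free and shared randomness is allowed. A protocol is *$\varepsilon$-accurate* for a utility $u$ if, for all kernels, its estimate lies within $\varepsilon$ of $V^*$ with probability at least $2/3$. Its *cost* is the largest number of bits it ever sends.

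**Definition 2.** A skeleton is *closed* if no fine step is a parent of another panel's step. A panel *straddles* a decision if it owns a fine step before that decision and a fine step after it. The *exponent* of the skeleton is

$$
\gamma=\begin{cases}
2, & \text{if it is not closed},\\
4/3, & \text{if it is closed and two panels straddle the same decision},\\
1, & \text{if neither case applies and at least two panels own fine steps},\\
0, & \text{otherwise}.
\end{cases}
$$

Closedness restricts only the kernels. The center still observes every fine variable, and the utility may couple them all.

**Theorem 1.** *Let Structural Assumptions 1–3 hold for a skeleton $\Sigma$ with exponent $\gamma$. Let $0<\varepsilon\le1/2$ and $\lambda=\log_2(1/\varepsilon)$.*

*(i) For every utility there is a protocol with root mean square error at most $\varepsilon/2$, hence $\varepsilon$-accurate, whose cost is at most*

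$$c_\Sigma\,(b+\lambda)\,\lambda^{3F}\,\varepsilon^{-\gamma}.$$

*Here $c_\Sigma$ depends only on $\Sigma$. Two rounds suffice if $\gamma<2$, and $c_\Sigma\lambda$ bits suffice if $\gamma=0$.*

*(ii) There are absolute constants $c,\varepsilon_0>0$ such that the following holds. If $\gamma>0$, $\varepsilon\le\varepsilon_0$ and $b\ge2\lambda$, then for some utility every $\varepsilon$-accurate protocol, with any number of rounds, has cost at least $c\,\varepsilon^{-\gamma}$.*

Parts (i) and (ii) are proved in Appendices B and C. Taking $\varepsilon=2^{-b/2}$ in (ii) shows that, when $\gamma>0$, computing the score exactly can require $2^{\Omega(b)}$ bits.

The restrictions imposed by LS do not remove the two largest lower bounds.

**Proposition 1.** *The bounds $\Omega(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-4/3})$ hold for DDMs satisfying the assumptions of LS. The first needs two vertices and one period. The second needs the graph $2\leftarrow1\to3$ with a constant root variable, three periods, an additive utility, one binary decision and a final decision with $O(\varepsilon^{-4/3})$ options.*

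The proof is in Appendix C.

## 3. The message passing algorithms

### 3.1. A sampled backward induction

We first define an estimator of $V^*$, and then show how the panels can evaluate it cheaply. Fix a budget $R=2^L$.

An *address* of length $s$ is a sequence $\alpha=(\alpha_1,\dots,\alpha_s)$. At a decision or coarse step $r$, the entry $\alpha_r$ lies in $\mathcal Z_r$. At a fine step it is a pair $(a,k)$, with a *level* $a\ge0$ and an *index* $k\in\{1,\dots,2^a\}$.

Let $m_i(\alpha)$ be the product of the numbers $2^a$ over the fine steps of $G_i$ in $\alpha$. The *weight* of $\alpha$ is $m(\alpha)=\prod_i m_i(\alpha)$. The estimator uses only addresses of weight at most $R$. The *$i$-view* of $\alpha$ is obtained by blanking the entries at the fine steps of all other panels.

If $\alpha$ ends with a fine step of $G_i$, its *key* is its $i$-view with the levels erased and the indices kept. Panel $G_i$ attaches an independent uniform random seed to each of its keys.

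Every address now determines a scenario $z(\alpha)$, built from left to right. At a decision or coarse step, $z_s=\alpha_s$. At a fine step, $z_s$ is simulated from $f_s(\cdot\mid z_{Pa(s)})$ by a fixed sampling rule, using the seed of the key of $(\alpha_1,\dots,\alpha_s)$. Scenarios therefore do not depend on levels.

Put $\sigma_{0,1}=1$. For $a\ge1$, put $\sigma_{a,k}=-1$ if $k\le2^{a-1}$ and $\sigma_{a,k}=1$ otherwise. Telescoping the successive means of any numbers $v_k$ gives

$$\sum_{a=0}^{A}2^{-a}\sum_{k=1}^{2^a}\sigma_{a,k}v_k=2^{-A}\sum_{k=1}^{2^A}v_k.\tag{2}$$

For $\alpha$ of length $N$, let $\widehat V(\alpha)=u(z(\alpha))$. For $\alpha$ of length $s-1$, let

$$
\widehat V(\alpha)=
\begin{cases}
\max_{z\in\mathcal Z_s}\widehat V(\alpha,z), & s\text{ a decision},\\[3pt]
\sum_{z\in\mathcal Z_s}f_s(z\mid z_{Pa(s)}(\alpha))\,\widehat V(\alpha,z), & s\text{ coarse},\\[3pt]
\displaystyle\sum_{a=0}^{\log_2(R/m(\alpha))}2^{-a}\sum_{k=1}^{2^a}\sigma_{a,k}\,\widehat V(\alpha,(a,k)), & s\text{ fine}.
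\end{cases}\tag{3}
$$

Terms with many samples are given rough continuation estimates, and the balanced signs cancel the bias of those estimates.

**Proposition 2.** *For every skeleton, utility and choice of kernels, the estimate at the empty address satisfies*

$$\|\widehat V(\emptyset)-V^*\|_2\le\sqrt W\,(L+2)^F R^{-1/2}.$$

The proof is in Appendix A.

### 3.2. The two-round algorithm

#### 3.2.1. An illustrative example.

Suppose that two independent panels each make a fine observation, a decision follows, and each makes another. Let $B=R^{2/3}$, and let each panel broadcast its samples at the views with $m_i\le B$.

The term of (3) with first-period levels $(a_1,a_2)$ is a signed average over a $2^{a_1}\times2^{a_2}$ grid. Each cell has a remaining budget of $R/2^{a_1+a_2}$. If the grid has at most $B$ cells, the SB can afford to treat them one at a time.

Otherwise, say $a_1\ge a_2$, so that $2^{a_1}>\sqrt B$. Every sample that $G_2$ contributes to this term then has

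$$m_2\le 2^{a_2}\cdot R/2^{a_1+a_2}<R/\sqrt B=B.$$

All these samples have been broadcast. So $G_1$ can sum the whole grid privately and send one number.

#### 3.2.2. The algorithm.

Let the skeleton be closed, with $\gamma\in\{1,4/3\}$, and put $B=R^{\gamma/2}$.

If $\alpha$ ends with a chance step $s$, its *record* is $z_s(\alpha)$ when $s$ is fine, and $f_s(\alpha_s\mid z_{Pa(s)}(\alpha))$ when $s$ is coarse. By closedness and induction on $s$, a record at a step of $G_i$ depends only on the $i$-view. Moreover, $G_i$ can compute it without receiving any message.

The decisions cut the chance steps into *blocks*, which may be empty. A *start* is the empty address or an address ending with a decision. Consider the extensions $\beta$ of a start $\alpha$ through the next block. Group them into *shapes*: two extensions have the same shape if they differ only in their indices within that block. Expanding (3) through the block gives

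$$\widehat V(\alpha)=\sum_{\tau\text{ a shape over }\alpha}Q(\tau),\qquad Q(\tau)=\sum_{\beta\in\tau}c(\beta)\,\widehat V(\beta).\tag{4}$$

Here $c(\beta)$ is the product, over the block, of the coarse records and the factors $\sigma_{a,k}2^{-a}$. The weights are constant on a shape, so we may write $m_i(\tau)$ and $m(\tau)$.

Call a shape $\tau$ over $\alpha$ *heavy* if $m(\alpha)\le B<m(\tau)$. Its *delegate* is chosen as follows, with ties broken by panel number.

- If $\gamma=4/3$, take a panel with the largest $m_i(\tau)$.
- If $\gamma=1$, take a panel with $m_i(\tau)>B$ if there is one. Failing that, take the panel that straddles the decision following the block, if there is one. Failing that, take any panel.

**Algorithm 3.1: The delegated optimal expected utility.**

1. Each $G_i$ broadcasts the records at its own steps for all $i$-views with $m_i\le B$.
2. For each heavy shape $\tau$, its delegate computes and broadcasts $Q(\tau)$.
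3. The SB evaluates (3) and (4) backwards over the starts of weight at most $B$, and announces $\widehat V(\emptyset)$.

**Theorem 2.** *For a closed skeleton with $\gamma\in\{1,4/3\}$, each participant in Algorithm 3.1 has the information it needs, and the output is exactly $\widehat V(\emptyset)$. Each of the two rounds contains at most $(N+1)W(L+1)^F R^{\gamma/2}$ values.*

The proof is in Appendix B. The algorithm needs only a simulator for each fine kernel. For a fixed skeleton it makes $O(R(L+1)^F)$ calls to the simulators, the coarse kernels and the utility.

### 3.3. Two variations

#### 3.3.1. Acting on the scores.

**Corollary 1.** *Under Structural Assumptions 1–3, the center can follow a randomized policy with expected utility at least $V^*-\varepsilon$, using $O_\Sigma((b+\lambda)\lambda^{3F}\varepsilon^{-\gamma})$ bits in total.*

*Proof.* At each decision $s$, broadcast the history. For each option, the remaining steps form a skeleton with exponent at most $\gamma$. Estimate each option's score afresh, with root mean square error at most $\delta=\varepsilon/(2NW)$, and choose the largest estimate. The loss $V_{s-1}-V_s$ is at most twice the sum of the absolute errors, so its mean is at most $2W\delta$. At chance steps this difference has mean zero. Summing over the steps proves the claim. ∎

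#### 3.3.2. Delayed observations.

LS assume that no observation is delayed. This can be relaxed for variables that no other panel reads.

**Corollary 2.** *Suppose that some chance variables, none of them a parent of another panel's step, reach the center late according to a fixed schedule. Each decision is based on all that has arrived. Then Theorem 1(i) holds with $\gamma=2$, and with $\gamma=4/3$ if the original skeleton is closed, where the constant may depend on the schedule.*

*Proof.* Fix the values of all steps not owned by $G_i$. The product of the kernels of $G_i$ is then a distribution of its own variables. Let $G_i$ refactorize this distribution by the chain rule, in order of arrival.

The marginal of the variables that have arrived by a given step involves only the kernels up to that step, since later kernels sum to one. The outside parents of those kernels have already arrived. So the new kernels depend only on earlier arrivals.

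The product of all kernels is unchanged, and hence so is the score of every policy. No new variable is read by another panel, so closedness is preserved. Now apply Theorem 1(i) to the reordered skeleton. ∎

## 4. The classification in practice: a nuclear emergency

The running example of LS has panels for contamination, human intake, health and political disruption. Its edges are $1\to2$, $1\to3$, $2\to3$ and $1\to4$. Take at least two periods, and allow any bounded utility. In particular, health and political disruption may interact, which a compatible utility forbids.

- If contamination is passed to the other panels as a fine variable, then $\gamma=2$.
- Suppose that contamination and intake are coarse, while health and disruption are fine. If a decision is taken between two periods, panels 3 and 4 both straddle it, and $\gamma=4/3$.
- If in this model all decisions precede the first observation, then $\gamma=1$.
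- If disruption is also coarse, then $\gamma=0$, whenever the decisions are taken.

The collective can therefore find the exponent from the qualitative structure, before any probability is elicited.

## 5. Discussion

Decomposability and compatibility are not needed to compute optimal scores from local judgments to a prescribed accuracy. Over arbitrary bounded utilities, the cost depends on whether detailed variables pass between panels, and on whether two panels straddle a decision.

Theorem 1 concerns a fixed skeleton, and its constant can be exponential in $N$. Some such growth is unavoidable. Let $N-2$ binary decisions select an element of a set of size $2^{N-2}$. Let two panels each output whether that element lies in a private subset, and let $u$ be the average of the two bits. Then $V^*=1$ if the subsets intersect, and $V^*\le1/2$ otherwise. Deciding disjointness needs randomized communication linear in the size of the ground set (Kalyanasundaram and Schnitger 1992). So accuracy $1/5$ costs $\Omega(2^N)$ bits.

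We have not optimized the logarithmic factors or the dependence on $b$. For two independent variables, Gopalan et al. (2025) give sharper bounds on both. Particular utilities can also be cheaper than the worst case. We leave open the exponents for compatible utilities when every decision space is bounded, and the cost of delays in variables that other panels read.

## Appendix A. Proof of Proposition 2.

For $\alpha$ of length $s$, write $\Delta(\alpha)=\widehat V(\alpha)-V_s(z(\alpha))$. Define $W_s$ and $F_s$ like $W$ and $F$, but using only the steps after $s$. Put $K_s=\sqrt{W_s}\,(L+2)^{F_s}\ge1$. We prove by backward induction that

$$\|\Delta(\alpha)\|_2\le K_s\sqrt{m(\alpha)/R}.\tag{A.1}$$

The case $s=0$ is the proposition. For $s=N$ we have $\Delta=0$. Now let $\alpha$ have length $s-1$.

If $s$ is a decision or is coarse, comparing (1) with (3) gives

$$\Delta(\alpha)^2\le\max_z\Delta(\alpha,z)^2\le\sum_z\Delta(\alpha,z)^2.$$

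The weight is unchanged and $K_{s-1}^2=|\mathcal Z_s|K_s^2$, so (A.1) follows.

Suppose that $s$ is a fine step of $G_i$, and put $2^A=R/m(\alpha)$. The number $v_k=V_s(z(\alpha,(a,k)))$ does not depend on $a$. By (2),

$$
\Delta(\alpha)=\Big(2^{-A}\sum_{k=1}^{2^A}v_k-V_{s-1}(z(\alpha))\Big)+\sum_{a=0}^{A}S_a,
\qquad
S_a=2^{-a}\sum_{k=1}^{2^a}\sigma_{a,k}\Delta(\alpha,(a,k)).
$$

The scenario $z(\alpha)$ uses only seeds whose keys are shorter than $s$. Given those seeds, the $v_k$ are independent, lie in $[0,1]$ and have mean $V_{s-1}(z(\alpha))$. The bracket therefore has norm at most $2^{-A/2}$. By induction, $\|S_0\|_2\le K_s2^{-A/2}$.

Fix $a\ge1$. For $k\le 2^a$, let $\Xi_k$ be the array of seeds of $G_i$ whose keys begin with the key of $(\alpha,(a,k))$, indexed by the rest of the key. Let $\Xi$ consist of all other seeds. The arrays $\Xi_k$ are independent and identically distributed, and are independent of $\Xi$.

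Entry $s$ is blank in the keys of the other panels. So the recursion below $(\alpha,(a,k))$ uses $k$ only to look up seeds in $\Xi_k$. Consequently $\Delta(\alpha,(a,k))=\psi(\Xi,\Xi_k)$, for a function $\psi$ that does not depend on $k$.

Given $\Xi$, these errors are thus independent and identically distributed. Since $\sum_k\sigma_{a,k}=0$, the sum $S_a$ has conditional mean zero. Hence

$$
\mathbb E S_a^2=2^{-a}\,\mathbb E\operatorname{Var}\big(\Delta(\alpha,(a,1))\mid\Xi\big)
\le2^{-a}K_s^2\,\frac{2^a m(\alpha)}{R}=K_s^2\,2^{-A}.
$$

Because $A\le L$, the triangle inequality gives

$$\|\Delta(\alpha)\|_2\le\big(1+(L+1)K_s\big)2^{-A/2}\le K_{s-1}\sqrt{m(\alpha)/R}.\qquad∎$$

## Appendix B. Proofs of Theorem 2 and Theorem 1(i).

**The delegates have enough information.** Let $\tau$ be heavy, with delegate $G_h$. Let $\beta'$ equal or extend some $\beta\in\tau$, with $m(\beta')\le R$. We claim that

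$$m_j(\beta')\le B\qquad\text{for all }j\ne h.\tag{B.1}$$

No panel's weight decreases under extension, so

$$m_j(\beta')\le m_j(\tau)\,R/m(\tau).\tag{B.2}$$

Suppose that $\gamma=4/3$. Since $m_j(\tau)\le m_h(\tau)$, we have $m_j(\tau)\le\sqrt{m(\tau)}$. Then (B.2) gives $m_j(\beta')\le R/\sqrt{m(\tau)}<R/\sqrt B=B$.

Suppose that $\gamma=1$, so that $B=\sqrt R$. If $m_h(\tau)>B$, then $m_j(\beta')\le R/m_h(\tau)<B$. Otherwise every $m_j(\tau)$ is at most $B$, which proves (B.1) when the block is the last one. If a decision follows the block, at most one panel straddles it, so no $G_j$ with $j\ne h$ does. There are two cases.

- If $G_j$ has no fine step after that decision, then $m_j(\beta')=m_j(\tau)\le B$.
- If $G_j$ has no fine step before it, then $m_j(\tau)=1$, and (B.2) gives $m_j(\beta')<R/B=B$.

This proves (B.1). Every record of another panel along $\beta'$ was therefore broadcast in the first round. The delegate also knows its own records, so it can evaluate $Q(\tau)$ from (3) and (4).

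**The SB has enough information.** We use backward induction on the length of a start $\alpha$ with $m(\alpha)\le B$. The terms of (4) with heavy shapes have been reported. For any other shape, each $\beta\in\tau$ has weight at most $B$, so all its records are public. Thus $c(\beta)$ is known.

The value $\widehat V(\beta)$ is either $u(z(\beta))$ or $\max_z\widehat V(\beta,z)$. In the second case each $(\beta,z)$ is a longer start of weight at most $B$, whose value is known by induction. So the SB obtains $\widehat V(\alpha)$.

**Counting.** Fix a step of $G_i$. An $i$-view with $m_i\le B$ is specified by its decision and coarse entries, its levels and its indices. These can be chosen in at most $W$, $(L+1)^F$ and $B$ ways respectively.

Similarly, a heavy shape in a given block is specified by its decision and coarse entries, its levels, and the indices of its start. The last can be chosen in at most $B$ ways. There are at most $N$ chance steps and $N+1$ blocks, which proves Theorem 2. ∎

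**Finite precision.** We turn to Theorem 1(i). All implied constants depend only on $\Sigma$. Let $\ell=\lceil\log_2(4(NW+1)/\varepsilon)\rceil=O(\lambda)$.

Round $u$ down to multiples of $2^{-\ell}$. In every coarse distribution, round all probabilities but one down to multiples of $2^{-\ell}$, and give the remaining mass to the last. Each such distribution moves by at most $W2^{-\ell}$ in total variation. By (1), $V^*$ changes by at most $(NW+1)2^{-\ell}\le\varepsilon/4$. We work with the rounded problem from now on.

**The case $\gamma=0$.** At most one panel owns fine steps, and the skeleton is closed. The kernels of the other panels are then tables with at most $W$ entries each. They are broadcast using $O(\lambda)$ bits. The remaining panel, or the SB if there is none, evaluates (1) and reports the result to within $\varepsilon/4$.

**The cases $\gamma>0$.** Take the least $L\ge0$ with $\sqrt W(L+2)^F2^{-L/2}\le\varepsilon/4$. Then $L\ge1$, and minimality gives $R<32W(L+1)^{2F}\varepsilon^{-2}$. Hence $L=O(\lambda)$ and $R=O(\lambda^{2F}\varepsilon^{-2})$.

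By Proposition 2, the total root mean square error is at most $\varepsilon/2$. By Markov's inequality, the error exceeds $\varepsilon$ with probability at most $1/4$.

If $\gamma\in\{1,4/3\}$, run Algorithm 3.1. Values are sent in a fixed order, so they need no labels. A record takes at most $\max(b,\ell+1)$ bits. Along any address, the factors $2^{-a}$ multiply to the reciprocal of its weight. It follows from (3) and (4) that each $Q(\tau)$ is an integer multiple of $2^{-\ell(N+1)}/R$.

Also $|\widehat V|\le(L+1)^F$ and $\sum_{\beta\in\tau}|c(\beta)|\le1$, so $|Q(\tau)|\le(L+1)^F$. Each $Q(\tau)$ can therefore be sent exactly in $O(\lambda)$ bits.

If $\gamma=2$, go through the steps in order. The owner of step $s$ broadcasts the record of every address of length $s$ and weight at most $R$. It can do so because the values of all parents are already public. There are at most $NW(L+1)^FR$ records, and the SB then evaluates (3).

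In all three cases the cost is

$$O\big((b+\lambda)(L+1)^FR^{\gamma/2}\big)=O\big((b+\lambda)\lambda^{(1+\gamma)F}\varepsilon^{-\gamma}\big),$$

and $(1+\gamma)F\le3F$. ∎

## Appendix C. Proofs of Theorem 1(ii) and Proposition 1.

We use the gap-Hamming theorem of Chakrabarti and Regev (2012). *Two parties hold $x,y\in\{\pm1\}^J$, with the promise that $|\langle x,y\rangle|\ge\sqrt J$. Any protocol with shared randomness that finds the sign of $\langle x,y\rangle$ with probability at least $2/3$ has cost $\Omega(J)$.*

In each case below, the kernels of one panel encode $x$ and those of another encode $y$. One party simulates the first panel, and the other party simulates everyone else. Unused chance steps are constant, and the utility ignores all unused steps. Kernels and utilities are extended arbitrarily to unused values. The condition $b\ge2\lambda$ ensures that all the alphabets fit into $\{0,1\}^b$.

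We also use a Hadamard encoding, in the spirit of the spectral reductions of Gopalan et al. (2025). Let $M$ be a power of two, and let $H$ be the symmetric $M\times M$ Sylvester matrix. Its entries are $\pm1$, and $H^2=MI$.

For $v\in\{\pm1\}^M$, put $w=Hv/M$. Then $Hw=v$ and $\|w\|_2=1$, so $\|w\|_1\le\sqrt M$. Let $\mu_v$ be the distribution of a pair $(r,\eta)$ that equals $(r,\operatorname{sgn}w_r)$ with probability $|w_r|/\sqrt M$ for each $r$, and equals $(1,0)$ otherwise. Then

$$\mathbb E_{\mu_v}[\eta H_{rq}]=v_q/\sqrt M\qquad\text{for every }q.\tag{C.1}$$

**The case $\gamma=2$.** Choose a fine step that is a parent of another panel's step, and let $J=\lfloor(4\varepsilon)^{-2}\rfloor$. The parent takes the value $(p,x_p)$, with $p$ uniform on $\{1,\dots,J\}$. Label two values of the child $\pm1$. On input $(p,\eta)$, the child takes the value $\zeta=\eta y_p$.

With $u=(1+\zeta)/2$,

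$$V^*=\frac12+\frac{\langle x,y\rangle}{2J}.$$

Under the promise, the last term has absolute value at least $1/(2\sqrt J)\ge2\varepsilon$. An $\varepsilon$-accurate protocol therefore finds its sign, and has cost $\Omega(J)=\Omega(\varepsilon^{-2})$.

**The case $\gamma=1$.** Let $J=M$ be the largest power of two not exceeding $1/(4\varepsilon)$. Choose fine steps of two different panels. The first draws $(r,\eta)$ from $\mu_x$. The second draws $(q,\zeta)=(q,y_q)$, with $q$ uniform on $\{1,\dots,M\}$.

With $u=(1+\eta H_{rq}\zeta)/2$, equation (C.1) gives

$$V^*=\frac12+\frac{\langle x,y\rangle}{2M^{3/2}}.$$

The last term has absolute value at least $1/(2M)\ge2\varepsilon$, so the cost is $\Omega(\varepsilon^{-1})$.

**The case $\gamma=4/3$.** Choose two panels that straddle the same decision. Map the options of that decision onto the two values $d=\pm1$. Let $M$ be the largest power of two with $M^{3/2}\le1/(8\varepsilon)$. Put $J=M^2$, and view $x$ and $y$ as $M\times M$ matrices.

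Before the decision, the two panels draw $p$ and $q$ respectively, independently and uniformly from $\{1,\dots,M\}$. After it, the first panel draws $(r,\eta)$ from $\mu_v$, where $v$ is row $p$ of $x$. The second draws $(r',\eta')$ from $\mu_{v'}$, where $v'$ is column $q$ of $y$. Each kernel uses only its owner's input and its owner's past. Let

$$u=\frac12+\frac d4\big(\eta H_{rq}+\eta'H_{r'p}\big)\in[0,1].\tag{C.2}$$

By (C.1), the expected utility given $p$, $q$ and $d$ is

$$\frac12+\frac{d\,(x_{pq}+y_{pq})}{4\sqrt M}.$$

Maximize over $d$, use $|x_{pq}+y_{pq}|=1+x_{pq}y_{pq}$, and average over $p$ and $q$. This gives

$$V^*=\frac12+\frac1{4\sqrt M}+\frac{\langle x,y\rangle}{4M^{5/2}}.$$

The promise is $|\langle x,y\rangle|\ge M$, so the last term has absolute value at least $M^{-3/2}/4\ge2\varepsilon$. The cost is therefore $\Omega(M^2)=\Omega(\varepsilon^{-4/3})$. This proves Theorem 1(ii). ∎

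**Proof of Proposition 1.** The instance for $\gamma=2$ is already a one-period DDM on the graph $1\to2$, with a utility that depends only on the leaf.

For the second bound, let the two panels of the last construction be the leaves of $2\leftarrow1\to3$. They draw $p$ and $q$ in period 1. In period 2 the root chooses $d$, and the leaves then draw $(r,\eta)$ and $(r',\eta')$. In period 3 the root chooses a pair $(\hat p,\hat q)\in\{1,\dots,M\}^2$, and each leaf outputs a copy of its own history.

The utility is the average of the two period-3 marginal utilities

$$
\frac{5\cdot\mathbf 1\{\hat p=p\}+1+d\,\eta H_{r\hat q}}7
\qquad\text{and}\qquad
\frac{5\cdot\mathbf 1\{\hat q=q\}+1+d\,\eta'H_{r'\hat p}}7 .
$$

Each depends only on one leaf's current variable and on the root's decisions, so the utility is compatible.

The choice $(\hat p,\hat q)=(p,q)$ earns $(5+2u)/7\ge10/14$, with $u$ as in (C.2). Any other choice earns at most $9/14$. The optimal score is therefore $(5+2V^*)/7$, and the lower bound carries over with $\varepsilon$ changed by a constant factor.

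Period 3 involves no private judgment, so it can be absorbed into the utility. Theorem 1(i) then matches the bound on this family, up to logarithmic factors, although the final decision has $M^2$ options. ∎
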